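# Polylogarithmic Approximation for Connected Unlabeled Multi-Agent Pathfinding of Thick Swarms on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Connected Unlabeled Multi-Agent Pathfinding* (CUMAPF), $n$ interchangeable agents move from a set $S$ to a set $T$ and must occupy a connected set at every step. Among obstacles, the best known guarantee on the makespan is an additive error of $n-1$. Let $d$ be the optimal makespan without the connectivity constraint. Let $\ell$ bound the size of every *single file* in $S$ and $T$, that is, every connected group of agents having at most two neighboring agents each. We prove that on every bounded-degree graph, a connected plan of makespan $\mathrm{poly}(\ell)\, d\log^2 n$ can be found in expected polynomial time. This gives an $O(\log^2 n)$-approximation on 2D grids with arbitrary obstacles whenever $S$ and $T$ are unions of $2\times2$ blocks. In a bound relative to $d$, neither the polynomial dependence on $\ell$ nor the degree bound can be dropped. If intermediate configurations may keep contact over distance two, makespan $O(d\log^2 n)$ is achievable for all connected $S$ and $T$ on bounded-degree graphs.

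## 1 Introduction

Robot swarms often have to change shape while staying in contact. CUMAPF models this task on a graph. Without the connectivity constraint, the optimal makespan $d$ is computable by maximum flow (Yu and LaValle 2013). With it, optimization is NP-hard (Fekete et al. 2023). How much time does connectivity cost, and can that cost be approached efficiently?

Two guarantees are known. Fekete et al. (2023) achieve makespan $O(d)$ on the obstacle-free grid, provided both shapes are unions of sufficiently large squares. The PULL algorithm of Suzuki and Okumura (2026a) works on every graph and guarantees makespan at most $d+n-1$. To our knowledge, no approximation ratio sublinear in $n$ was known among obstacles, even for thick shapes.

The adversarial instance given for PULL consists of two lines of agents. We show that on bounded-degree graphs, long lines in $S$ or $T$ are the only way in which connectivity can cost more than a polylogarithmic factor.

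| Environment | Shapes $S,T$ | Makespan | Source |
|---|---|---|---|
| any graph | connected | $d+n-1$ | Suzuki and Okumura (2026a) |
| obstacle-free grid | unions of large squares | $O(d)$ | Fekete et al. (2023) |
| bounded degree | single files of size $\le\ell$ | $\mathrm{poly}(\ell)\,d\log^2 n$ | **Theorem 1** |
| grid with any obstacles | unions of $2\times2$ blocks | $O(d\log^2 n)$ | **Theorem 1** |
| bounded degree, range two | connected | $O(d\log^2 n)$ | **Theorem 2** |

*Table 1: Makespan guarantees for connected start and target sets.*

**Contribution.** Our main result is the following.

**Theorem 1.** *Let $G$ have bounded degree. Let $S$ and $T$ be connected configurations of $n$ agents in which every single file has at most $\ell$ vertices. A connected plan from $S$ to $T$ of makespan $\mathrm{poly}(\ell)\,d\log^2 n$ can be computed in expected polynomial time.*

Since $d$ is a lower bound on the optimum, this is a $\mathrm{poly}(\ell)\log^2 n$-approximation. Nothing is assumed about the space between $S$ and $T$, which may consist of corridors of width one. The hypothesis holds if every agent of $S$ and $T$ lies on an occupied cycle of length at most $\ell$, because a single file that meets such a cycle cannot leave it. For unions of $2\times2$ blocks we may take $\ell=4$.

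One more hop of communication range removes the hypothesis on single files.

**Theorem 2.** *Let $G$ have bounded degree, and let $S$ and $T$ be any connected configurations of $n$ agents. A range-two plan from $S$ to $T$ of makespan $O(d\log^2 n)$ can be computed in expected polynomial time.*

Section 4 connects two similar configurations. Section 5 interpolates between $S$ and $T$, proves Theorem 1, and gives lower bounds. Section 6 proves Theorem 2.

## 2 Preliminaries

**Notation.** The graph $G=(V,E(G))$ is finite and connected, with maximum degree at most a fixed $\Delta\ge3$. The symbols $O$ and $\Omega$ hide factors depending only on $\Delta$, and $\mathrm{poly}(\ell)$ means $O(\ell^{\alpha})$ for an absolute constant $\alpha$. We write $N[A]$ for the closed neighborhood of $A$. A set is *connected* if it induces a connected subgraph, and *scattered* if its vertices have pairwise distance at least 4.

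A *junction* of $X\subseteq V$ is a vertex of degree at least 3 in $G[X]$. A *single file* of $X$ is a connected subset containing no junction of $X$.

**Problem Definition.** A *configuration* is a set of $n\ge2$ occupied vertices. In one step, each agent stays or moves to an adjacent vertex. No two agents may end on the same vertex or swap positions. A *plan* is a sequence of steps, and its *makespan* is their number. Plans are reversible.

A plan is *connected* if all its configurations are connected. It is a *range-two* plan if each configuration becomes connected when vertices at distance two are also regarded as adjacent. Given connected $S\ne T$, CUMAPF asks for a connected plan of minimum makespan $\mathrm{OPT}$. We write $d$ for the minimum makespan over all plans, so $1\le d\le \mathrm{OPT}$.

**Known Facts.** Besides the theorems of Hall and König and the max-flow min-cut theorem, we use the following.

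- **(F1)** A plan of makespan $d$ is computable in polynomial time (Yu and LaValle 2013).
- **(F2)** PULL computes, in polynomial time, a connected plan between connected configurations $X,Y$ of makespan at most $\mathrm{dist}(X,Y)+n-1$ (Suzuki and Okumura 2026a).
- **(F3)** A tree of maximum degree $\Delta$ with at least $k$ marked vertices can be partitioned into subtrees with between $k$ and $(\Delta+1)k$ marks each. (Repeatedly cut off a minimal rooted subtree with at least $k$ marks, and merge the remainder into an adjacent piece.)
- **(F4)** If $\xi$ is a sum of independent variables in $[0,w]$, then $\Pr[\xi\ge t]\le2^{-t/w}$ for $t\ge6\,\mathbb E\xi$. For $w=1$, also $\Pr[\xi\le\mathbb E\xi/2]\le e^{-\mathbb E\xi/8}$. These are Chernoff bounds.

## 3 Related Work

**CUMAPF.** Fekete et al. (2023) maintain connectivity with a temporary scaffold along the boundaries of square tiles, and they ask for methods with weaker assumptions on scale. We borrow the idea of a scaffold. Tiles are unavailable among obstacles, so our scaffold consists of randomly sampled paths. Our elementary move, shifting agents along disjoint paths, is the move of PULL. On the obstacle-free grid at large scale, the constant ratio of Fekete et al. remains better than ours.

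**MAPF with communication constraints.** Suzuki and Okumura (2026b) prove that the unlabeled problem remains NP-hard for larger communication ranges, including range two on graphs of maximum degree 3. For labeled agents, see Tateo et al. (2018), Fekete et al. (2024), and Fioravantes et al. (2026).

**Techniques.** Sampling paths to control congestion goes back to Raghavan and Thompson (1987), and sampling to preserve cuts to Karger (1999). Obtaining many leaves from many vertices of degree three is classical (Kleitman and West 1991). Step 4 of our algorithm is an alternating-path argument in the style of Mendelsohn and Dulmage (1958). Replacing one tree by another in few rounds resembles loop-free route updates (Ludwig, Marcinkowski, and Schmid 2015).

## 4 Local Approach: Exchanging Similar Configurations

### 4.1 Parallel Pulls

**Lemma 3.** *Let disjoint sets $A,B$ be joined one-to-one by walks that visit each vertex at most $c$ times in total. Then there are $c$ families of $A$–$B$ paths, using only edges of the walks, such that:*

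- *the paths within each family are vertex-disjoint;*
- *overall, each vertex of $A$ starts exactly one path and each vertex of $B$ ends exactly one;*
- *every inner vertex of a path is an inner vertex of a walk.*

*Proof.* Take the multiset of arcs of the walks, and add $c-i$ loops at each vertex visited $i\ge1$ times. All in-degrees and out-degrees now equal $c$, except that vertices of $A$ have in-degree $c-1$ and vertices of $B$ have out-degree $c-1$.

Apply König's edge-coloring theorem to the bipartite multigraph of tails and heads. It splits the arcs into $c$ classes with in-degrees and out-degrees at most 1. Each vertex of $A$ lacks an in-arc in exactly one class, each vertex of $B$ lacks an out-arc in exactly one class, and no other arc is lacking. Discard the cycles and loops of each class. ∎

**Corollary 4.** *Let $C$ be connected, and let $X$ be a configuration with $C\subseteq X\subseteq N[C]$. In Lemma 3, suppose that $A\subseteq X\setminus C$, that $B\subseteq N[C]\setminus X$, and that all inner vertices of the walks lie in $C$. Then a connected plan of makespan $c$, using only edges of the walks, leads from $X$ to $(X\setminus A)\cup B$.*

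*Proof.* In step $i$, advance all agents on the paths of family $i$. This empties the first vertex of each path and fills the last. The configuration always lies between $C$ and $N[C]$. ∎

### 4.2 Transports

We identify sets with their indicator functions, so $kA$ and $A+B$ are multisets. A *transport* from a multiset $f$ into a multiset $g$ is a family of walks of which exactly $f(v)$ start at $v$ and at most $g(v)$ end at $v$. Its *length* is the maximum length of a walk. Its *load* is the maximum total number of traversals of an edge. Walks can always be shortened to paths. We write $f\preceq_D g$ if some transport has length and load at most $D$.

Transports can be concatenated and added, which at worst adds their lengths and loads. A transport can be reversed when $|f|=|g|$.

Transports can also be **divided**: a transport from $kf$ into $kg$ contains one from $f$ into $g$. To see this, split the walks starting at each vertex into bundles of exactly $k$. Split those ending at $v$ into at most $g(v)$ bundles of at most $k$. Hall's theorem selects one walk from each starting bundle, with no two in the same ending bundle.

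**Lemma 5.** *Let $A\subseteq B$ be sets. A transport from $2A$ into $B$ yields a transport from $B$ into $2(B\setminus A)$. The load does not increase, and the length increases by a factor of at most $1+\log_2|B|$.*

*Proof.* View the walks as arcs of a digraph on $B$. Out-degrees are 2 on $A$ and 0 elsewhere, and in-degrees are at most 1. Distinct directed walks with $i$ arcs therefore have distinct ends. Hence every vertex of $A$ reaches $B\setminus A$ within $\log_2|B|$ arcs.

At each vertex of $A$, color blue one out-arc that decreases the distance to $B\setminus A$, and color the other red. From each $v\in A$, follow its red arc and then blue arcs until leaving $A$. Tracing backward from any arc of this route to the first red arc identifies $v$. So the routes are arc-disjoint and have distinct ends. Add a trivial walk at each vertex of $B\setminus A$. ∎

### 4.3 The Exchange Lemma

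A *reserve* for configurations $X,Y$ is a set $\Lambda\subseteq X\cap Y$ such that $X\setminus\Lambda$ and $Y\setminus\Lambda$ are connected, and every vertex of $\Lambda$ has a neighbor in $(X\cap Y)\setminus\Lambda$.

**Lemma 6.** *There is an integer $\gamma=\gamma(\Delta)$ with the following property. Let $X,Y$ be connected configurations with reserve $\Lambda$, and let $q,D\ge1$ be integers with*
$$X\preceq_D Y,\qquad X\preceq_D q\Lambda,\qquad \gamma\,(X\triangle Y)\preceq_D\Lambda. \tag{1}$$
*From these transports, a connected plan from $X$ to $Y$ of makespan $O(qD\log n)$ can be computed in expected polynomial time.*

*Proof.* Let $M=\lceil cD\log n\rceil$ for a large constant $c$. If $|\Lambda|<M$, then $n<qM$ and (F2) suffices, because $X\cap Y\neq\emptyset$. So assume $|\Lambda|\ge M$. In particular, $D\le n$.

For each vertex of $\Lambda$, fix an edge to $(X\cap Y)\setminus\Lambda$, called its *stalk*. Take spanning trees of $X\setminus\Lambda$, $Y\setminus\Lambda$, and $(X\cup Y)\setminus\Lambda$, and add all stalks to each. Call the resulting trees $\tau_X$, $\tau_Y$, and $\tau$. By (F3), partition each of $\tau_X,\tau_Y$ into *depots* with between $M$ and $(\Delta+1)M$ vertices of $\Lambda$ each.

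*Choosing a scaffold.* We independently sample two kinds of walks, called *cables*.

- Partition $\tau_Y$ into *parts* with between $D$ and $(\Delta+1)D$ vertices of $Y\setminus X$ each. If $0<|Y\setminus X|<D$, use one *exceptional* part, and if $Y\setminus X$ is empty, use none. Each part chooses as its *feeder* a uniformly random path of the third transport among those starting at its vertices of $Y\setminus X$. Do the same for $\tau_X$ and $X\setminus Y$.
- Select each $x\in X$ with probability $p=1/(\gamma qD)$. Its paths in the first two transports together form a *bridge*. Write $y(x)$ for the end of its path in the first transport.

Every cable has length at most $2D$ and has a designated end in $\Lambda$, its *anchor*.

Set aside the at most two exceptional feeders. Any path of the third transport is otherwise chosen with probability at most $1/(\gamma D)$. So a given vertex of $\Lambda$ anchors at most $2/(\gamma D)$ cables in expectation. Each transport has at most $\Delta D+1$ paths through a given vertex, so that vertex lies on at most $6\Delta/\gamma$ cables in expectation.

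Choose $\gamma$ and then $c$ large. By (F4) and a union bound over $O(n^2)$ events, the following hold with high probability, even with the exceptional feeders included.

- **(a)** Every vertex lies on $O(\log n)$ cables.
- **(b)** Every depot anchors at most $M/(2(\Delta+3)D)=O(\log n)$ cables.
- **(c)** In every depot, at most $M/2$ vertices of $\Lambda$ lie on cables. Here (F4) is used with $w=2D+1$.

For a set $A$, let $s(A)$ count the $x\in X$ for which exactly one of $x,y(x)$ lies in $A$. Let $s'(A)$ count the selected ones among them. Let $k(A)$ be the number of edges of $\tau$ leaving $A$. At most $2|V(\tau)|^k$ subsets of $V(\tau)$ have $k(A)=k$, and $k(A)=0$ implies $s(A)=0$. If $p\,s(A)\ge ck\log n$, then $s'(A)\ge p\,s(A)/2$ except with probability $n^{-\Omega(ck)}$. So with high probability we also have:

- **(d)** For every $A$, $\;p\,s(A)\le 2s'(A)+c\,k(A)\log n$.

Let $U$ be the union of $X$, $Y$, and all cables. Let $\Lambda_0$ consist of the vertices of $\Lambda$ on no cable. Let $G_0$ be $G[U\setminus\Lambda_0]$ together with the stalks of $\Lambda_0$. It contains all three trees and all cables.

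*Building $U$ from $X$.* Each cable is a *job*. If it is the feeder of a part of $\tau_Y$, add that part, minus $\Lambda$, to the job. Every job is connected, avoids $\Lambda_0$, and has at most $(\Delta+3)D$ vertices outside $X$. The jobs cover $U\setminus X$.

We maintain a set $U'$, initially $X$, such that $U'\setminus\Lambda_0$ is connected and the current configuration is $U'$ minus a subset of $\Lambda_0$. In one round, choose a walk for every job not contained in $U'$. The walk starts at an occupied vertex of $\Lambda_0$ in the $\tau_X$-depot of the job's anchor. It follows $\tau_X$ to the anchor, and then follows the job to a first vertex outside $U'$. Keep one walk for each end vertex, and use distinct start vertices.

By (b), a depot supplies at most $M/2$ agents over all rounds. By (c), it has that many. The inner vertices of the walks lie in $U'\setminus\Lambda_0$. By (a) and (b), each vertex is visited $O(\log n)$ times. Corollary 4 therefore executes the round in $O(\log n)$ steps, and we add the end vertices to $U'$.

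Every unfinished job gains a vertex in each round. After $O(D\log n)$ steps we reach a configuration $U\setminus H$ with $H\subseteq\Lambda_0$. Symmetrically, from $Y$ we reach $U\setminus H'$ with $H'\subseteq\Lambda_0$. Both plans use only edges of $G_0$.

*Joining the two plans.* For $A\subseteq U$, let $\partial(A)$ be the number of edges of $G_0$ leaving $A$. Each of the two plans changes the number of agents in $A$ by $O(D\log n)\,\partial(A)$. The numbers $|X\cap A|$ and $|Y\cap A|$ differ by at most $s(A)$.

Every bridge counted by $s'(A)$ uses an edge of $G_0$ leaving $A$, so (a) gives $s'(A)=O(\log n)\,\partial(A)$. Also $k(A)\le\partial(A)$. By (d),
$$\bigl|\,|H\cap A|-|H'\cap A|\,\bigr|\le O(qD\log n)\,\partial(A)\qquad\text{for all }A\subseteq U.$$
By max-flow min-cut, $H'\setminus H$ can be joined one-to-one to $H\setminus H'$ by paths in $G_0$ of load $O(qD\log n)$. Vertices of $\Lambda_0$ have degree one in $G_0$, so they are not inner vertices. Corollary 4, with $C=U\setminus\Lambda_0$, leads from $U\setminus H$ to $U\setminus H'$. Finish by reversing the plan from $Y$.

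Properties (a)–(c) and the existence of the flow can be checked in polynomial time. We resample if a check fails. ∎

## 5 Global Approach: Waypoints

### 5.1 Concept

Lemma 6 requires two configurations that differ by less than the number of agents they can spare. A swarm may be able to spare only about a $1/\ell$ fraction of its agents. We therefore place $O(\ell^2)$ *waypoints* between $S$ and $T$.

The waypoints grow $T$ from many places at once while dismantling $S$. A few paths of the unconstrained plan link the surviving pieces of $S$ to the grown pieces of $T$. These links always lead closer to a fixed root of $S$, which keeps every waypoint connected. They cost a small surplus of vertices, which we pay for by deleting leaves.

### 5.2 Algorithm

Fix integer constants $c_1,c_2,c_3$ such that $c_1$, $c_2/c_1$, and $c_3$ are sufficiently large integers in terms of $\Delta$. Put
$$a=c_1\ell,\qquad m=c_2\ell^2,\qquad L=d+1,\qquad \kappa=c_3m^2L.$$
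If $n<\kappa$, then (F2) already gives makespan $\mathrm{poly}(\ell)\,d$. Assume $n\ge\kappa$.

**Step 1: Reference plan and clusters.** By (F1), we obtain a bijection $\pi:S\to T$ and paths $P_s$ from $s$ to $\pi(s)$. Each path has at most $L$ vertices, and each edge lies on at most $d$ of the paths.

Fix a rooted spanning tree of $G[S]$. Parents, ancestors, and depths refer to this tree. By (F3), partition it into *$S$-clusters* with between $\kappa$ and $(\Delta+1)\kappa$ vertices each. The *top* of a cluster is its shallowest vertex. Partition a spanning tree of $G[T]$ into *$T$-clusters* in the same way.

**Step 2: Growing the target.** For a $T$-cluster $C$, its *gate group* consists of the $L$ shallowest vertices of $\pi^{-1}(N[C]\cap T)$. Choose its *gate* $s_C$ uniformly from this group.

Order $C$ so that every prefix is connected and the first vertex is equal or adjacent to $\pi(s_C)$. Choose prefixes $C_1\subseteq\dots\subseteq C_m=C$ with $|C_1|=\kappa/a$ and $|C_{j+1}\setminus C_j|=O(\kappa/m)$. Define
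$$\Gamma_0=\emptyset,\qquad \Gamma_j=\bigcup_C\,(N[C_j]\cap T),\qquad \theta(s)=\min\{j:\pi(s)\in\Gamma_j\}.$$
Thus $\Gamma_m=T$.

**Step 3: The part of $S$ that is kept.** Let $\Sigma$ consist of all tops, all gates, and their pairwise lowest common ancestors. For non-root $s\in\Sigma$, its *stem* is the set of vertices strictly between $s$ and its nearest proper ancestor in $\Sigma$. Stems are pairwise disjoint, and each lies within one $S$-cluster.

For each stem and each $i\in\{1,\dots,m\}$, consider the stem's vertices that have $\theta=i$ and lie in no gate group. The $L$ lowest of them form an *exit group*. If there are fewer than $L$, the group consists of all of them. From every group of size $L$, choose an *exit* uniformly.

At stage $j$, the *open exit* of a stem is its lowest exit with $\theta\le j$, if there is one. Let $\mathrm{Ex}$ be the set of exits that are open at some stage. Let $R$ be the union of the vertex sets of the paths $P_u$, where $u$ is a gate or belongs to $\mathrm{Ex}$.

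For $1\le j\le m$, the *kept set* $K_j$ consists of $\Sigma\cup\mathrm{Ex}$ and, from each stem, the part below its open exit. If a stem has no open exit, all of it is kept. Open exits only move down, so $K_1\supseteq\dots\supseteq K_m$.

The gates are chosen independently, and given the gates, so are the exits. A vertex lies in at most $\Delta+1$ groups, so each edge lies on $O(d/L)=O(1)$ chosen paths in expectation. By (F4), with high probability,
$$\text{every edge lies on }O(\log n)\text{ of the paths of gates and exits.} \tag{2}$$
We resample until (2) holds.

**Step 4: Waypoints.** For $t\in\Gamma_j\setminus S$, follow $t,\pi^{-1}(t),\pi^{-2}(t),\dots$ to the first vertex outside $\Gamma_j$, and call it $h_j(t)$. Since $t\notin S$ and $\pi$ is a bijection, these *chains* terminate and are pairwise disjoint. Let $F_j$ be the set of all $h_j(t)$. Then $F_j\subseteq S\setminus\Gamma_j$, $|F_j|=|\Gamma_j\setminus S|$, and $\theta\le j$ on $F_j$.

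Deleting $F_j$ could break connectivity, so we delete equally many other vertices of each cluster. Let $\nu(v)$ be the number of sets $K_j$ containing $v$. Order each $S$-cluster $Q$ by increasing $\nu$, breaking ties by decreasing depth. Let $F'_j\cap Q$ consist of the first $|F_j\cap Q|$ vertices of $Q\setminus\Gamma_j$. For $1\le j\le m$, define
$$Z_j=(S\cup\Gamma_j)\setminus F'_j,\qquad W_j=Z_j\cup K_j\cup R.$$
Then $|Z_j|=n$, $\Gamma_j\subseteq Z_j$, and $Z_m=T$. Put $W_0=Z_0=S$ and $W_{m+1}=Z_{m+1}=T$. The *surplus* is $I_j=W_j\setminus Z_j$.

**Step 5: Trimming and exchanging.** Delete $|I_j|$ suitable leaves from a spanning tree of each $W_j$, and join consecutive configurations by Lemma 6. The proof of Theorem 1 specifies these leaves.

### 5.3 Theoretical Analysis

**Lemma 7.** *Every $W_j$ is connected.*

*Proof.* Let $1\le j\le m$. We first show that $W_j$ joins each non-root $s\in\Sigma$ to a shallower vertex of $\Sigma$. This is clear if the stem of $s$ has no open exit.

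Otherwise, $s$ is joined to the open exit $u$, and then along $P_u$ to $\pi(u)\in N[C_j]\cap T$ for some $C$. This last set is connected and contains $\pi(s_C)$, so $s$ is joined to $s_C$. The vertex $u$ lies in $\pi^{-1}(N[C]\cap T)$ but not in the gate group of $C$. Hence
$$\mathrm{depth}(s_C)\le\mathrm{depth}(u)<\mathrm{depth}(s).$$

So one component of $W_j$ contains $\Sigma$. Through the paths of the gates it contains $\Gamma_j$. It also contains the kept lower part of every stem. An exit $u\in\mathrm{Ex}$ with $\theta(u)\le j$ is joined to $\Gamma_j$ by $P_u$. One with $\theta(u)>j$ opens later, so it lies in the kept lower part of its stem. The component therefore contains $\Gamma_j\cup K_j\cup R$.

Any other $v\in W_j$ lies in $S\setminus(\Sigma\cup\mathrm{Ex}\cup\Gamma_j\cup F'_j)$. Its parent lies in the same cluster and belongs to every $K_i$ that contains $v$. So the parent comes after $v$ in the order, is not in $F'_j$, and belongs to $W_j$. Induction on depth finishes the proof. ∎

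**Sparse and dense sets.** From now on, $f\preceq g$ means that there is a transport of length $\mathrm{poly}(\ell)\,d$ and load $\mathrm{poly}(\ell)\,d\log n$. The notation $f\preceq^*g$ also allows length $\mathrm{poly}(\ell)\,d\log n$. Each derivation below uses a bounded number of concatenations, sums, and multiplications by integers of size $\mathrm{poly}(\ell)$, so these bounds are preserved. Note that $S\preceq T\preceq S$.

Call $f$ *$k$-sparse* if $kf\preceq S$, and *$k$-dense* if $S\preceq kf$. Constants hidden in the value of $k$ never depend on $c_1,c_2,c_3$. We use two rules.

- **(S1)** If $f$ has a transport ($\preceq$) into a sum of $O(1)$ $k$-sparse multisets, then $f$ is $\Omega(k)$-sparse. This follows by addition and division. It applies, for example, to a bounded-radius neighborhood of a $k$-sparse set.
- **(S2)** Rearranging $O(\kappa)$ units within each cluster and its neighborhood has length and load $O(\kappa)$. This has three consequences:
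  - A multiset is $\Omega(k)$-sparse if each unit can be charged to a cluster whose closed neighborhood contains it, with $O(\kappa/k)$ units per cluster.
  - A set with $\Omega(\kappa/k)$ vertices in every $S$-cluster, or in every $T$-cluster, is $O(k)$-dense.
  - If a set $A\subseteq S$ has no more units than $f$ in each $S$-cluster, then $A\preceq f$.

**Lemma 8.** *For every $j$, we have $S\preceq Z_j$, and $I_j$ is $\Omega(c_3m)$-sparse.*

*Proof.* Let $1\le j\le m$. Advancing every chain by one application of $\pi$, along the paths $P_s$, transports $S$ onto $(S\cup\Gamma_j)\setminus F_j$. Rearranging within $S$-clusters gives $Z_j$.

Let $\Psi$ be the union of $\Sigma$ and all groups. We claim that $K_j\cap F_j\subseteq\Psi$. Suppose $v\in (K_j\cap F_j)\setminus\Psi$. Then $v$ lies on a stem, and that stem's exit group for the value $\theta(v)\le j$ is full and lies below $v$. So the open exit is below $v$, contradicting $v\in K_j$.

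The set $K_j\cap Q$ is a final segment of the order on $Q$. Hence $|K_j\cap F'_j\cap Q|\le|K_j\cap F_j\cap Q|$. Since $I_j\subseteq R\cup(K_j\cap F'_j)$, we get $I_j\preceq R+\Psi$. It now suffices to transport $R+\Psi$ so that every cluster is charged $O(mL)=O(\kappa/(c_3m))$ units.

Send the gate group of $C$ along its paths to $N[C]$. Send the at most $L$ vertices of $P_{s_C}$ to $\pi(s_C)$. For $u\in\mathrm{Ex}$, send the vertices of $P_u$ to $u$ and then along the stem to distinct vertices of its exit group. By (2), the load so far is $O(\kappa+L\log n)$.

It remains to move at most two units from each vertex of $\Sigma$ and of the exit groups. Suppose that an $S$-cluster $Q$ has $b$ gates and child clusters in total. A tree has fewer branching vertices than leaves, so $Q$ contains $O(b+1)$ vertices of $\Sigma$ and $O(b+1)$ stems. It therefore holds $O((b+1)mL)$ of these units.

Keep $O(mL)$ units in $Q$. Send $O(mL)$ to the top of each child cluster. Send $O(mL)$ to each gate $s_C\in Q$ and on to $\pi(s_C)$. The load within $Q$ is $O(|Q|)$, and the load on the paths of the gates is $O(mL\log n)$. Now apply (S2). ∎

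**Lemma 9.** *The set $W_0\triangle W_1$ is $\Omega(a)$-sparse. For $1\le j\le m$, the set $W_j\triangle W_{j+1}$ is $\Omega(m)$-sparse.*

*Proof.* By Lemma 8, it suffices to consider $Z_j\triangle Z_{j+1}$ for $j<m$. By (S2), the set $J=\Gamma_{j+1}\setminus\Gamma_j$ has the stated sparsity. Also $F_j\setminus F_{j+1}\subseteq J$.

The chain of a vertex $h\in F_{j+1}\setminus F_j$ contains a vertex of $J$, since otherwise it would already be a chain at stage $j$. If such a vertex is among the $m$ vertices following $h$, send $h$ to it. Otherwise, send $m$ copies of $h$ to those $m$ vertices, which lie in $T$. Chains are disjoint, so both transports have length and load at most $md$. The vertices $h$ of the first kind form a set $A\preceq J$. Those of the second kind form an $m$-sparse set. Thus $F_j\triangle F_{j+1}$ has the stated sparsity.

In an $S$-cluster $Q$, both $(F'_j\cap Q)\setminus J$ and $F'_{j+1}\cap Q$ are initial segments of $Q\setminus\Gamma_{j+1}$. Therefore
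$$|(F'_j\triangle F'_{j+1})\cap Q|\le 2|J\cap Q|+|(F_j\triangle F_{j+1})\cap Q|.$$
Finally, $Z_j\triangle Z_{j+1}\subseteq J\cup(F'_j\triangle F'_{j+1})$. Apply (S2) and (S1). ∎

The next lemma turns junctions into removable agents. Its second part is used in Section 6.

**Lemma 10.** *Let $k\le\mathrm{poly}(\ell)$. Let $B\subseteq S\cup T$ be $k$-dense, and let $E$ be an $8\Delta^4k$-sparse set. Put $q=2\Delta^4k$, and let $B_0$ be a maximal scattered subset of $B$.*

1. *Suppose a set $W\preceq2S$ has every vertex of $B\setminus E$ as a junction. Then $G[W]$ has a maximal spanning forest $\Phi$ and a set $\Lambda\subseteq W\setminus E$ of leaves, pairwise nonadjacent in $\Phi$, with $\Lambda\preceq B$ and $S\preceq^*q\Lambda$.*
2. *In any case, $S\preceq^*q(B_0\setminus E)$.*

*Proof.* By maximality, $B\preceq\Delta^4B_0$, so $B_0$ is $\Delta^4k$-dense. Division gives $2(B_0\cap E)\preceq B_0$, and Lemma 5 proves part 2.

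For part 1, the stars of $G[W]$ centered at $B_0\setminus E$ are vertex-disjoint. Extend them to a maximal spanning forest $\Phi$. Root its trees, and let every vertex that has children prefer one of them.

Each $b\in B_0\setminus E$ has at least two children. Its *private path* goes to a non-preferred child and then follows preferred children to a childless vertex $\lambda_b$. After deleting their first vertices, the private paths are pairwise disjoint.

Call $b\in B_0$ *bad* in the following three cases:

- $b\in E$;
- its private path has more than $8\Delta^4k$ edges;
- neither of these holds, and $\lambda_b\in E$.

Write $A_1,A_2,A_3$ for these sets and $A$ for their union. We have $A_1\preceq E$ and $A_3\preceq E$. Sending copies of $b$ to the first $8\Delta^4k$ vertices after $b$ on its private path gives $8\Delta^4kA_2\preceq W\preceq2S$. Thus
$$8\Delta^4kA\preceq4S\preceq4\Delta^4kB_0,$$
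and division gives $2A\preceq B_0$.

By Lemma 5, $S\preceq^*q(B_0\setminus A)$. Take $\Lambda=\{\lambda_b:b\in B_0\setminus A\}$. The private paths transport $B_0\setminus A$ onto $\Lambda$ and back. Childless vertices are never adjacent in $\Phi$. ∎

**Proof of Theorem 1.** *Junctions.* Let $A$ be a connected subset of $S$ with $|A|>\ell$. It contains $b\ge1$ junctions of $S$. Deleting them leaves at most $\Delta b$ single files, so $b\ge|A|/(2\Delta\ell)$. The same holds for $T$.

By (S2), the set $B_S$ of junctions of $S$ is $O(\ell)$-dense. The set $B_T$ of junctions of $T$ lying in the prefixes $C_1$ is $O(a\ell)$-dense. Since $\Gamma_1$ contains all their neighbors in $T$, the vertices of $B_T$ are junctions of every $W_j$ with $j\ge1$. As $m\ge2\Delta a\ell$, we can choose $B'\subseteq B_T$ with exactly $\kappa/m$ vertices in each $T$-cluster. This set is $O(m)$-dense and $\Omega(m)$-sparse.

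*Trimming.* Let $1\le j\le m$. Lemma 8 gives $W_j\preceq2S$. Since $c_3$ is large, Lemma 10(1) applies with $W=W_j$, $B=B'$, and $E=I_j$. By Lemma 7, it gives leaves $\Lambda\subseteq Z_j$ of a spanning tree of $W_j$, with $S\preceq^*q\Lambda$ and $q=O(m)$.

Again since $c_3$ is large, $qI_j\preceq S$. Division gives $I_j\preceq^*\Lambda$. Let $H_j\subseteq\Lambda$ be the set of ends of this transport, and put
$$X_j=W_j\setminus H_j=(Z_j\setminus H_j)\cup I_j.$$
This is a connected configuration with $S\preceq Z_j\preceq^*X_j$. Since $H_j\preceq B'$, the set $H_j$ is $\Omega(m)$-sparse. Put $X_0=S$, $X_{m+1}=T$, and $H_0=H_{m+1}=\emptyset$.

*Exchanging.* Fix $0\le j\le m$. Let $E$ be the set of vertices within distance 3 of
$$(W_j\triangle W_{j+1})\cup H_j\cup H_{j+1}.$$
By Lemma 9, we can make the following choices.

- For $j=0$, take $B=B_S$. It is $k$-dense with $k=O(\ell)$, and $E$ is $\Omega(c_1\ell)$-sparse.
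- For $j\ge1$, take $B=B_T$. It is $k$-dense with $k=O(c_1\ell^2)$, and $E$ is $\Omega(c_2\ell^2)$-sparse.

Since $c_1$ and $c_2/c_1$ are large, $E$ is $8\gamma\Delta^4k$-sparse in both cases.

The vertices of $B$ are junctions of $W_j$, so those of $B\setminus E$ are junctions of $W=X_j\cap X_{j+1}$. Apply Lemma 10(1) to obtain $\Phi$, $\Lambda$, and $q=2\Delta^4k$.

Extend $\Phi$ to a spanning tree of $X_j$, and separately to one of $X_{j+1}$. Every added edge has an end in $X_j\triangle X_{j+1}$, so both its ends lie in $E$. The vertices of $\Lambda$ thus remain leaves in both trees, and $\Lambda$ is a reserve. Moreover,
$$X_j\preceq^*X_{j+1},\qquad X_j\preceq^*q\Lambda,\qquad \gamma qE\preceq S\preceq^*q\Lambda.$$
Dividing the last transport by $q$ gives (1) with $D=\mathrm{poly}(\ell)\,d\log n$.

Lemma 6 joins $X_j$ to $X_{j+1}$ in $\mathrm{poly}(\ell)\,d\log^2n$ steps, and there are $m+1=O(\ell^2)$ such exchanges. We may assume $\ell\le n$, so all transports have polynomial size. They are constructed by graph searches and bipartite matchings. The expected running time is therefore polynomial. ∎

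**Tightness and adversarial instances.** Both hypotheses of Theorem 1 are needed for a bound relative to $d$.

**Proposition 11.**

1. *There are instances on grids with obstacles with $\ell=n$, $d\le2$, and $\mathrm{OPT}\ge n/2$.*
2. *There are instances of maximum degree $n-1$ with $\ell=1$, $d\le4$, and $\mathrm{OPT}\ge(n-1)/4$.*

*Proof.* (1) For even $n\ge4$, let $G$ be a cycle of $n+4$ cells around a rectangular obstacle. Let $S$ and $T$ omit antipodal arcs of four cells. Shifting the two halves of $S$ into its gap gives $d\le2$. Every connected configuration omits an arc of four cells. The two middle cells of this arc are still empty one step later, so the arc moves by at most one cell per step.

(2) For $n\ge4$, join two hubs $u,v$ by $n-1$ disjoint paths with four inner vertices each. Let $S=N[u]$ and $T=N[v]$. Moving all agents toward $v$ gives $d\le4$. In each step, at most four paths exchange an agent with a hub. On a path that never does so, the lone agent must visit the second inner vertex, where it is isolated. ∎

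## 6 One More Hop of Range

Deleting an independent set from a connected set leaves it connected at range two. A scattered set can therefore serve as a reserve, provided that pulls can pass through its empty vertices.

**Lemma 12.** *Let $W$ be connected, let $\Lambda^*$ be scattered, and let $X$ be a configuration with $W\setminus\Lambda^*\subseteq X\subseteq W$. In Lemma 3, suppose that $A\subseteq X\cap\Lambda^*$, that $B\cap X=\emptyset$, and that all inner vertices lie in $W$. Then a range-two plan of makespan $2c$, using only edges of the walks, leads from $X$ to $(X\setminus A)\cup B$.*

*Proof.* We spend two steps on each family of paths. First, fill every empty inner vertex from its predecessor. That predecessor lies in $W\setminus\Lambda^*$, so it is occupied. Second, advance all agents on the paths. The net effect is to empty the first vertex of each path and fill the last.

The set $W$ together with the filled vertices of $B$ is connected. At all times, its empty vertices lie within distance one of distinct vertices of $\Lambda^*$, so they form an independent set. ∎

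**Lemma 13.** *Let $X\subseteq W$ and $Y\subseteq W'$ be configurations, where $W,W'$ are connected sets of size at most $2n$. Let $\Lambda\subseteq X\cap Y$ be such that $\Lambda^*=\Lambda\cup(W\setminus X)\cup(W'\setminus Y)$ is scattered. Suppose (1) holds with $W\triangle W'$ in place of $X\triangle Y$. Suppose also that $|\Lambda|\ge M$, with $M$ as in the proof of Lemma 6. Then a range-two plan from $X$ to $Y$ of makespan $O(qD\log n)$ can be computed in expected polynomial time.*

*Proof.* Follow the proof of Lemma 6 with these changes.

- Let $\tau_X,\tau_Y,\tau$ be arbitrary spanning trees of $W$, $W'$, and $W\cup W'$.
- Form the parts by counting vertices of $W'\setminus W$ and $W\setminus W'$, and include entire parts in the jobs.
- Let $U$ be the union of $W$, $W'$, and the cables, and put $G_0=G[U]$.

The proofs of (a)–(d) are unchanged. Start the building phase with $U'=W$, leaving $W\setminus X$ empty. The set $U'$ stays connected. Each walk starts at an occupied vertex of $\Lambda_0$ and has its inner vertices in $U'$, so Lemma 12 executes each round.

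From the two sides we reach $U\setminus H$ and $U\setminus H'$ with $H,H'\subseteq\Lambda^*$. The cut estimate is unchanged, and Lemma 12 executes the resulting flow. ∎

**Proof of Theorem 2.** By (F2), we may assume $n\ge c'd\log^2n$ for a large constant $c'$. Steps 1–4 and Lemmas 7–9 do not use the hypothesis on single files, so we run them with parameter $\ell=1$. Let $B_S=S$ and $B_T=\bigcup_C C_1$, and choose $B'\subseteq B_T$ as before.

Trim as in the proof of Theorem 1, using Lemma 10(2) with the same maximal scattered subset of $B'$ for every $j$. This gives configurations $X_j=W_j\setminus H_j$ with $S\preceq^*X_j$. The union of all $H_j$ is scattered and $\Omega(m)$-sparse.

For each exchange, define $B$ and $E$ as before, and take $\Lambda=B_0\setminus E$ from Lemma 10(2). By the definition of $E$, we have $\Lambda\subseteq X_j\cap X_{j+1}$, and $\Lambda\cup H_j\cup H_{j+1}$ is scattered. Since $E\supseteq W_j\triangle W_{j+1}$, the same derivation gives the three transports of Lemma 13, with $q=O(1)$ and $D=O(d\log n)$. Finally, $|\Lambda|\ge n/q\ge M$ because $c'$ is large. Each of the $O(1)$ exchanges takes $O(d\log^2n)$ steps. ∎

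## 7 Conclusion and Discussion

On bounded-degree graphs, an optimal flow-based plan can be made connected at a cost of a factor $\mathrm{poly}(\ell)\log^2n$. With range two and connected endpoints, the factor is $O(\log^2n)$ for all shapes.

**Are the logarithms necessary?** One logarithm comes from Lemma 5 and the congestion bound (2), and the other from the sampling in Lemma 6. We do not know whether makespan $O(d)$ is always achievable for constant $\ell$ and $\Delta$. The right dependence on $\ell$ is also open, since Proposition 11 gives only a linear lower bound.

**Practical algorithms.** We have not optimized the constants or the exponent of $\ell$, which are large, and we have not implemented the algorithm. Every step of its connected plans is a family of disjoint pulls. This suggests testing PULL with its paths selected by a flow computation.
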